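# Hardness of Sampling Antiferromagnetic Ising Models with Fields on Near-Optimal Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the antiferromagnetic Ising model with arbitrary external fields on $d$-regular graphs whose nontrivial eigenvalues are at most $\lambda$ in absolute value. For large $d$, spectral methods sample from this model at inverse temperatures up to $\beta\approx1/\lambda$. We show that this range cannot be enlarged by any constant factor, even for fixed degree and almost optimal expansion.

For every $\varepsilon>0$ there is a $c>0$ with the following property. If $(2+\varepsilon)\sqrt{d-1}\le\lambda\le cd$ and $\beta$ is a rational with $(1+\varepsilon)/\lambda\le\beta\le c$, then no polynomial time algorithm samples from the model or approximates its partition function, unless NP has randomized quasi-polynomial time algorithms. On the best of these expanders, the computational threshold is therefore asymptotic to $1/(2\sqrt d)$, which is half of the Kesten–Stigum threshold.

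In this regime, small subgraphs are too sparse to serve as the usual phase coexistence gadgets. We instead plant a large delocalized eigenspace built from the short code, make it exactly critical with an external field, and encode an NP-hard problem in the fourth-order term of the free energy.

## 1 Introduction

The antiferromagnetic Ising model on a graph $G$ with $n$ vertices, at inverse temperature $\beta>0$ and with external field $h\in\mathbb R^n$, is the distribution on $\{\pm1\}^n$ given by

$$p_{G,h}(\sigma)=\frac1{Z_{G,h}}\exp\Big(-\beta\sum_{uv\in E(G)}\sigma_u\sigma_v+\sum_v h_v\sigma_v\Big).$$

Its interaction matrix is $J=-\beta A$, where $A$ is the adjacency matrix of $G$. On general $d$-regular graphs, approximating $Z_{G,h}$ is NP-hard beyond the tree uniqueness threshold $\beta\approx1/d$ [SS14, GŠV16].

Expansion changes the picture. Let $d=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, and let $\lambda(G)=\max\{|\lambda_2|,|\lambda_n|\}$. On an expander, the spectrum of $J$ consists of a narrow bulk and one negative outlier. Koehler, Lee and Risteski [KLR22] gave a sampler for Ising models with a few outliers, building on the spectral condition of [EKZ22]. As an application they treated expanders with arbitrary fields, for which they state the range $\beta\lambda(G)<1$. On Ramanujan graphs this range is $\beta<1/(2\sqrt{d-1})$, far beyond uniqueness.

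Their general theorem needs the bulk to fit in a unit interval, so it directly covers $\beta(\lambda_2-\lambda_n)<1$. Faster algorithms under this width condition appear in [AKV24, MS25]. For large $d$, the range $\beta\lambda(G)\le1-\varepsilon$ follows from a recent estimate of Wang [Wan26], as we recall in Section 3.

Is $\beta\lambda=1$ the true limit? There is a natural reason to doubt it. On random regular graphs in zero field, efficient algorithms reach the Kesten–Stigum threshold $(d-1)\tanh^2\beta=1$ [BHL+26, SA26]. This is twice as far, since those graphs have $\lambda\approx2\sqrt d$.

The usual approach to hardness also stalls at the Kesten–Stigum threshold. It assigns a small subgraph with two phases to each variable of a hard instance. By a theorem of Kahale [Kah95], small sets in an almost optimal expander induce average degree at most about $\sqrt d$. Such sets are subcritical when $\beta\sqrt d<1$. The known hardness results under spectral constraints [Kun24, GKK24, GŠV26] concern general signed interaction matrices, and do not have to confront this obstacle.

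We show that $\beta\lambda=1$ is nevertheless the limit. To our knowledge, this is the first computational hardness result for the model on such expanders below the Kesten–Stigum threshold.

### 1.1 Main results

Input graphs are simple and input fields are rational. The parameters $\beta$ and $d$ are constants.

**Theorem 1.1.** *For every $\varepsilon\in(0,1)$ there are $\beta_0,C_0>0$ such that the following holds. Fix a rational $\beta\in(0,\beta_0]$, an integer $d\ge C_0/\beta$, and $\delta>0$. Consider inputs $(G,h)$ in which $G$ is a $d$-regular graph on $n$ vertices and*

$$\lambda(G)\le(1+\varepsilon)\max\Big\{\frac1\beta,\ 2\sqrt{d-1}\Big\},\qquad\|h\|_\infty\le\beta d+\log n+1 .$$

*Unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(2^{O(\log^2n)})$, no randomized polynomial time algorithm does either of the following on all such inputs:*

1. *estimate $\log Z_{G,h}$ within additive error $n^{1-\delta}$, with probability at least $3/4$;*
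2. *sample from a distribution within total variation distance $1/2$ of $p_{G,h}$.*

Together with the known algorithmic estimate, this locates the threshold.

**Corollary 1.2.** *For every $\varepsilon\in(0,1)$ there is a $c>0$ such that the following holds. Fix $d\ge3$ and $\lambda$ with $(2+\varepsilon)\sqrt{d-1}\le\lambda\le cd$, and fix a rational $\beta>0$. Consider $d$-regular graphs with $\lambda(G)\le\lambda$ and arbitrary fields.*

1. *If $\beta\le(1-\varepsilon)/\lambda$, there is a polynomial time approximate sampler and an FPRAS for $Z_{G,h}$.*
2. *If $(1+\varepsilon)/\lambda\le\beta\le c$, neither exists unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(2^{O(\log^2n)})$.*

Our contribution is part 2. It has three restrictions. The reduction takes quasi-polynomial time, so we do not prove NP-hardness. The fields vary from vertex to vertex, and we make no claim about zero field. Finally, our graphs meet the Ramanujan bound only up to a factor $1+\varepsilon$, with $d$ large in terms of $\varepsilon$.

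## 2 Overview of techniques

We first state the outside results that we use, and then explain the reduction.

### 2.1 Technical toolkit

**Random lifts.** A random $L$-lift of a loopless multigraph replaces each vertex by a *fiber* of $L$ vertices. It replaces each edge by an independent uniform perfect matching between the corresponding fibers. Lifted edges inherit their weights.

**Theorem 2.1** ([BC19]). *Fix a finite connected loopless multigraph with positive edge weights. Let $\varrho$ be the norm of the weighted adjacency operator of its universal covering tree. With probability $1-o(1)$ as $L\to\infty$, the weighted adjacency matrix of a random $L$-lift has norm at most $\varrho+o(1)$ on the vectors that sum to zero on every fiber.*

**Expanding linear groups.** The next theorem lets us reduce the degree of a graph while keeping its symmetries.

**Theorem 2.2** ([Kas07]). *For $r$ divisible by $3$, the groups $\mathrm{SL}_r(\mathbb F_2)$ have symmetric generating sets of bounded size whose Cayley graphs have spectral gap bounded away from zero, uniformly in $r$.*

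**Cliques as polynomial optimization.**

**Theorem 2.3** ([MS65]). *If a graph has edge set $E$ and clique number $\omega$, then the maximum of $\sum_{ij\in E}y_i^2y_j^2$ over unit vectors $y$ is $\frac12(1-1/\omega)$.*

### 2.2 Proof overview

**Warmup: hiding one unstable direction.** Strong fields can pin all spins outside a set $S$. It therefore suffices to find a hard induced subgraph $H=G[S]$.

Suppose $H$ has an eigenvector with eigenvalue $-\theta$, where $\beta\theta>1$. This direction makes the disordered state unstable. If $S$ is small and is attached generically to the rest of $G$, the eigenvector leaks out of $S$ and its eigenvalue moves to about $-(\theta+d/\theta)$. This spoils optimal expansion as soon as $\theta>\sqrt d$.

We prevent the leak by splitting $S$ into pairs on which the eigenvector takes opposite values. The two members of a pair receive the same neighbors outside $S$, so their contributions cancel and the eigenvalue stays at $-\theta$. Vertices with shared neighborhoods also appear in Kahale's extremal examples [Kah95]. We show that these twins barely affect the rest of the spectrum, so $\theta$ can be as large as $2\sqrt d$.

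**Many unstable directions.** A bounded number of directions gives a tractable model, by [KLR22]. We need many directions, and none of them can be concentrated on a small set.

We take them from the degree-two short code [BGH+15]. Its vertices are the quadratic polynomials $f$ on $\mathbb F_2^r$, and its $N=2^r$ special eigenvectors are $\chi_z(f)=(-1)^{f(z)}$. A zig-zag product [RVW02, ALW01] with a Cayley graph of $\mathrm{SL}_r(\mathbb F_2)$ makes the degree constant. It keeps the $\chi_z$ as exact eigenvectors, and it keeps a symmetry group that permutes them 2-transitively. The resulting base graph has $2^{O(\log^2N)}$ vertices. This is the only superpolynomial step in the reduction.

**From the Ising model to a variational problem.** We let $H$ be a large random lift of the base graph. Its degree $D$ is of order $1/\beta$, so $\beta^2D$ is small and the second moment method applies at every profile of fiber magnetizations. The free energy of $H$ is then the maximum of an explicit Bethe functional, up to an inverse polynomial error.

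**Computing at a critical point.** We choose a field for which the Hessian of this functional vanishes exactly on the span of the $\chi_z$. We then perturb the field by an amount of order $t^2$. The optimal profile moves by about $t\sum_za_z\chi_z$. Up to known terms, the maximum changes by

$$t^4\max_{a\in\mathbb R^N}\Big\{a^\top Ma-q_1|a|^4+q_2\sum_za_z^4\Big\}.$$

Symmetry forces this form of the quartic, and $q_1\approx1/4$, $q_2\approx1/6$. The perturbation can produce any symmetric matrix $M$ with constant diagonal. A suitable $M$ turns the problem into computing the $2\to4$ norm of a subspace (compare [BBH+12]), which encodes maximum clique. The clique instance enters only through the fields.

## 3 Applications

**The threshold on expanders.** We prove Corollary 1.2. For part 2, apply Theorem 1.1 with $\varepsilon/2$, and take $c\le\min\{\beta_0,1/C_0\}$. Then $d\ge\lambda/c\ge C_0/\beta$, and the graphs in the theorem satisfy $\lambda(G)\le\lambda$.

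Part 1 is Wang's argument with a one-sided eigenvalue bound. For a function $f$ on the hypercube, let $\mathcal L_if=f-\mathbb E[f\mid\sigma_{-i}]$, and let $\mathsf T_{ij}=\tanh J_{ij}$. Lemmas 3.3 and 3.4 of [Wan26] give functions $a_i,b_i$ with $\mathbb E[a_i^2+b_i^2]\le\|\mathcal L_if\|^2$ such that, for $i\ne j$,

$$\langle\mathcal L_if,\mathcal L_jf\rangle\ge-\mathsf T_{ij}\mathbb E[a_ia_j]-2\mathsf T_{ij}^2\mathbb E[b_ib_j]-C|\mathsf T_{ij}|^3\big(\|\mathcal L_if\|^2+\|\mathcal L_jf\|^2\big).$$

Here norms are in $L^2(p_{G,h})$, the constant $C$ is absolute, and the $|\mathsf T_{ij}|$ must be below an absolute constant.

Our assumptions give $\lambda^2\ge2d$, and hence $\beta\le1/\lambda\le c/2$. Therefore

$$\lambda_{\max}(\mathsf T)\le\beta\lambda\le1-\varepsilon,\qquad2\lambda_{\max}(\mathsf T\circ\mathsf T)\le2\beta^2d\le1-\varepsilon,\qquad2\beta^3d\le c/2 .$$

For small $c$, summing over $i,j$ yields $\|\sum_i\mathcal L_if\|^2\ge\frac\varepsilon2\sum_i\|\mathcal L_if\|^2$. Applied to eigenfunctions, this shows that Glauber dynamics has spectral gap at least $\varepsilon/(2n)$.

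The product measure with field $h$ has density at most $e^{\beta dn}$ with respect to $p_{G,h}$. The dynamics started from it therefore mixes in polynomial time. The standard annealing reduction in $\beta$ gives the FPRAS. ∎

**Worst-case versus random expanders.** Take $\lambda=(2+\varepsilon)\sqrt{d-1}$ with $d$ large. This class contains almost all $d$-regular graphs [Fri08]. Its threshold with arbitrary fields is $\beta\sqrt d=\frac12\pm O(\varepsilon)$. Under our complexity assumption, an analysis of random regular graphs that passes this point for all fields must use more than a bound on $\lambda(G)$ of this accuracy.

**Running time lower bounds.** The reduction maps a clique instance on $k$ vertices to a model with $n=2^{O(\log^2k)}$ spins. Under the randomized Exponential Time Hypothesis, neither task in Theorem 1.1 can be done in time $\exp(2^{c'\sqrt{\log n}})$, for some $c'>0$ depending on the fixed parameters. In particular, neither can be done in quasi-polynomial time.

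## Overview of Appendix

The appendices prove Theorem 1.1. Appendix A fixes conventions, and Appendix B constructs the base graph. Appendix C computes the free energy of its lifts. Appendix D expands the resulting functional at a critical point, and Appendix E encodes maximum clique in that expansion. Appendix F embeds the lift in an expander. Appendix G assembles the reduction.

## A Notation and definitions

Fix $\varepsilon\in(0,1)$ and an integer $j$ with $\rho:=2^{-j}\le\varepsilon/32$. The size parameter $r\ge4j+1$ is a multiple of $3$, and $N=2^r$.

Constants in $O(\cdot)$ depend only on $\varepsilon$. In particular, they do not depend on $r$ or $\beta$. We always assume that $\beta$ is small enough in terms of $\varepsilon$. Polynomials written $\mathrm{poly}(\cdot)$ may depend on all the fixed parameters $\varepsilon,\beta,d,\delta$.

For functions on the vertex set $X$ of the base graph, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_q$, gradients and Hessians refer to the uniform probability measure on $X$. For coefficient vectors, $|a|$ is the usual Euclidean norm. We write $\Pi_1$ for the orthogonal projection onto constants and $\Pi_V$ for the one onto a subspace $V$.

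For $m\in[-1,1]$, let $\pi_m$ be the law on $\{\pm1\}$ with mean $m$. Write $\mathcal H$ for entropy, and set $I(m)=\log2-\mathcal H(\pi_m)$. Then

$$I''(m)=\frac1{1-m^2},\qquad I'''(m)=\frac{2m}{(1-m^2)^2},\qquad I''''(m)=\frac{2+6m^2}{(1-m^2)^3}\ge2 .$$

## B The base graph

Let $\mathcal Q$ be the space of functions $\mathbb F_2^r\to\mathbb F_2$ of degree at most two. Let $\Gamma=\mathrm{SL}_r(\mathbb F_2)=\mathrm{GL}_r(\mathbb F_2)$.

Pad the generating set of Theorem 2.2 with copies of the identity, and take all products of a fixed length. This gives a symmetric multiset $\Sigma\subseteq\Gamma$ whose random walk has all nontrivial eigenvalues in $[-\rho^2,\rho^2]$. Its size depends only on $\rho$, so such a multiset can be found by exhaustive search in time $\mathrm{poly}(|\Gamma|)$.

For $g\in\Gamma$ and $c\in\mathbb F_2^{2j}$, define the nonconstant polynomial

$$\xi_{g,c}(z)=1+\sum_{i=1}^j\big((gz)_{2i-1}+c_{2i-1}\big)\big((gz)_{2i}+c_{2i}\big).$$

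Let $X=\mathcal Q\times\Gamma\times\{\pm1\}$ and $n_0=|X|=2^{O(r^2)}$. Define a Markov kernel $P$ on $X$ by the move

$$(f,g,s)\longmapsto(f+\xi_{g_1g,c},\ g_2g_1g,\ s'),$$

where $g_1,g_2\in\Sigma$, $c\in\mathbb F_2^{2j}$ and $s'\in\{\pm1\}$ are uniform and independent. There are $D_0=2\cdot4^j|\Sigma|^2=O(1)$ choices, and each one changes $f$.

Put $\chi_z(f,g,s)=(-1)^{f(z)}$. For $a\in\mathbb R^N$ let $p_a=\sum_za_z\chi_z$, and let $V$ be the span of the $\chi_z$.

**Lemma B.1.** *The kernel $P$ is symmetric and has the following properties.*

1. *Any values at four distinct points are attained by some $f\in\mathcal Q$. Hence the $\chi_z$ are 4-wise independent uniform signs, and*
$$\|p_a\|_2=|a|,\qquad\|p_a\|_4^4=3|a|^4-2\sum_za_z^4 .$$
2. *$P=-\rho\,\mathrm{Id}$ on $V$, and $\|P-\Pi_1+\rho\Pi_V\|\le4\rho^2$.*
3. *The shifts $f\mapsto f+f_0$ and the flip $s\mapsto-s$ are automorphisms of $P$. There is also a group of automorphisms that fixes $s$ and permutes the $\chi_z$ 2-transitively.*

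*Proof.* (1) Let $z_1,\dots,z_4$ be distinct. Over $\mathbb F_2$, any three distinct points are affinely independent. So some affine function is $1$ at $z_1$ and $0$ at $z_2,z_3$, and another is $1$ at $z_1$ and $0$ at $z_4$. Their product is the indicator of $z_1$ among the four points. The claims follow by linearity.

(2) The kernel $P$ annihilates functions that are odd in $s$. On functions of $(f,g)$ it equals $W\mathcal NW$. Here $W$ multiplies $g$ on the left by a random element of $\Sigma$, and $\mathcal N$ adds $\xi_{g,c}$ to $f$ for a random $c$. Both are symmetric, so $P$ is symmetric. For every $g$ and $z$ we have $\mathbb E_c(-1)^{\xi_{g,c}(z)}=-2^{-j}$. Thus $P\chi_z=-\rho\chi_z$.

Let $\overline W$ be the operator that averages over $g$. Then $\|W\mathcal NW-\overline W\mathcal N\overline W\|\le2\rho^2$. The operator $\overline W\mathcal N\overline W$ vanishes on functions with mean zero in $g$. Its remaining eigenvectors are the characters $(-1)^{\Lambda(f)}$, where $\Lambda$ is a linear functional on $\mathcal Q$. The corresponding eigenvalue is $\mathbb E_{g,c}(-1)^{\Lambda(\xi_{g,c})}$.

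The first $2j$ rows of $g$ are within total variation distance $2^{2j-r}$ of independent uniform rows. So, up to an error $2^{2j+1-r}\le\rho^2$, this eigenvalue has absolute value

$$\big(\mathbb E_{\alpha,\alpha'}(-1)^{\Lambda(\alpha\alpha')}\big)^j=\rho^{\operatorname{rk}\Lambda}.$$

Here $\alpha,\alpha'$ are independent uniform affine functions, and $\operatorname{rk}\Lambda$ is the rank of the symmetric bilinear form $\Lambda(\alpha\alpha')$.

Products of affine functions span $\mathcal Q$, so rank zero means $\Lambda=0$. If the rank is one, then $\Lambda(\alpha\alpha')=\Lambda'(\alpha)\Lambda'(\alpha')$ for a nonzero functional $\Lambda'$. The identity $\alpha\cdot\alpha=\alpha\cdot1$ forces $\Lambda'(1)=1$. Hence $\Lambda'$ is evaluation at some point $z$, and the character is $\chi_z$. Every other character has eigenvalue at most $2\rho^2$ in absolute value, which proves the bound.

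(3) The first claim is immediate. For an affine bijection $\Theta(z)=g_0z+z_0$, we have $\xi_{g,c}\circ\Theta=\xi_{gg_0,c'}$, where $c'$ is $c$ plus the first $2j$ coordinates of $gz_0$. Right and left multiplication commute, so $(f,g,s)\mapsto(f\circ\Theta,gg_0,s)$ preserves $P$. Composing $\chi_z$ with this map gives $\chi_{\Theta(z)}$. The affine group is 2-transitive. ∎

Since $\beta$ is small, we can choose a multiple $D$ of $D_0$, independent of $r$, with

$$1+\sqrt\beta\le\beta\rho D\le1+2\sqrt\beta. \tag{1}$$

Note that $D$ is even and $\beta^2D=O(\beta)$. The *base graph* $H_0$ is the loopless $D$-regular multigraph on $X$ with $\mu_{xy}=DP(x,y)$ edges between $x$ and $y$. Each vertex has at most $D_0$ distinct neighbors.

## C The free energy of a random lift

For $m,m'\in[-1,1]$, define

$$\psi(m,m')=\max_\nu\big\{-\beta\,\mathbb E_\nu[\sigma\sigma']-\mathrm{KL}(\nu\,\|\,\pi_m\otimes\pi_{m'})\big\},$$

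where $\nu$ ranges over couplings of $\pi_m$ and $\pi_{m'}$. This function is symmetric, and $\psi(-m,-m')=\psi(m,m')$.

**Lemma C.1.** *For all $m,m'$ there are a number $\kappa$ with $|\kappa|\le2\beta$ and functions $\varphi,\varphi'$ on $\{\pm1\}$ such that*

$$K(\sigma,\sigma'):=1+\kappa(\sigma-m)(\sigma'-m')=e^{-\beta\sigma\sigma'-\varphi(\sigma)-\varphi'(\sigma')}$$

*and $\psi(m,m')=\mathbb E_{\pi_m}\varphi+\mathbb E_{\pi_{m'}}\varphi'$. Moreover,*

$$\psi(m,m')=-\beta mm'+\beta^2R(m,m'),$$

*where $R$ and its derivatives of order at most five are bounded on $[-1,1]^2$ by an absolute constant.*

*Proof.* A positive function $K$ has the stated exponential form exactly when

$$\frac14\sum_{\sigma,\sigma'}\sigma\sigma'\log K(\sigma,\sigma')=-\beta .$$

The left side is analytic in $(\kappa,m,m')$ near $\{0\}\times[-1,1]^2$, and it equals $\kappa+O(\kappa^2)$. The implicit function theorem and compactness give a solution $\kappa=-\beta+O(\beta^2)$ that is analytic in $(\beta,m,m')$.

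The measure $\nu_*=K\cdot(\pi_m\otimes\pi_{m'})$ is a coupling. At any coupling $\nu$, the objective defining $\psi$ equals $\mathbb E\varphi+\mathbb E\varphi'-\mathrm{KL}(\nu\|\nu_*)$. Therefore

$$\psi=\mathbb E\varphi+\mathbb E\varphi'=-\beta mm'-\mathbb E_{\pi_m\otimes\pi_{m'}}\log K .$$

The last term is analytic in $(\beta,m,m')$. It vanishes to second order at $\beta=0$, because $K-1$ has mean zero. This gives the claim about $R$. ∎

For $m\in[-1,1]^X$ and $h\in\mathbb R^X$, define the *Bethe functional*

$$\Phi(m)=\log2-\mathbb E_xI(m_x)+\frac D2\,\mathbb E_{x\sim y}\psi(m_x,m_y),\qquad\Phi_h(m)=\Phi(m)+\langle h,m\rangle .$$

Here $x$ is uniform and $y\sim P(x,\cdot)$.

The *profile* of a spin configuration on an $L$-lift of $H_0$ is the vector of its averages over the fibers. For an attainable profile $m$, let $Z_m$ be the sum of $\exp(-\beta\sum_{uv}\sigma_u\sigma_v)$ over the configurations with that profile. We identify $V$ with the corresponding space of fiber-constant vectors on the lift.

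**Proposition C.2.** *For $L$ large in terms of $D$, a randomized algorithm runs in expected time $\mathrm{poly}(n_0,L)$ and outputs a simple $L$-lift $H$ of $H_0$ with*

$$\|A_H-D\Pi_1+\rho D\,\Pi_V\|\le4\rho^2D. \tag{2}$$

*With probability $1-o(1)$ as $L\to\infty$, uniformly in $r$, every attainable profile satisfies*

$$\frac{\log Z_m}{n_0L}=\Phi(m)+O\Big(D\sqrt{\tfrac{\log L}L}\Big). \tag{3}$$

*Proof.* We first prove (3) for an unconditioned random lift. Let $\Delta=Cn_0D\log L$, where $C$ is a large absolute constant.

*First moment.* Color two fibers with at most four colors, with empirical laws $\varpi,\varpi'$. Let $\nu$ be a coupling of these laws with entries in $\mathbb Z/L$. A uniform matching has joint empirical law $\nu$ with probability

$$\frac{\prod_a(L\varpi_a)!\,\prod_b(L\varpi'_b)!}{L!\,\prod_{a,b}(L\nu_{ab})!}=\exp\big(-L\,\mathrm{KL}(\nu\|\varpi\otimes\varpi')+O(\log L)\big).$$

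There are $L^{O(1)}$ such couplings. With two colors, the optimal coupling can be rounded to one of them at a cost $O(\log L/L)$ in the objective. Counting the configurations in each fiber and using independence of the matchings gives

$$|\log\mathbb EZ_m-n_0L\Phi(m)|\le\Delta .$$

*Second moment.* A pair $(\sigma,\tau)$ of configurations with profile $m$ induces, on each fiber $x$, a coupling $\varpi_x$ of $\pi_{m_x}$ with itself. The same count gives

$$\log\mathbb EZ_m^2\le\Delta+L\max_\varpi\Big\{\sum_x\mathcal H(\varpi_x)+\sum_{xy\in E(H_0)}\psi_2(\varpi_x,\varpi_y)\Big\}.$$

Here $\psi_2(\varpi_x,\varpi_y)$ is the maximum of $-\beta\,\mathbb E_\nu[\sigma\sigma'+\tau\tau']-\mathrm{KL}(\nu\|\varpi_x\otimes\varpi_y)$ over couplings $\nu$.

Let $c_x$ be the covariance of the two spins under $\varpi_x$. Pinsker's inequality gives $\mathcal H(\varpi_x)\le2\mathcal H(\pi_{m_x})-c_x^2/2$. Lemma C.1 and the Gibbs variational principle give

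$$\begin{aligned}\psi_2(\varpi_x,\varpi_y)-2\psi(m_x,m_y)&\le\log\mathbb E_{\varpi_x\otimes\varpi_y}[K(\sigma,\sigma')K(\tau,\tau')]\\&=\log(1+\kappa^2c_xc_y)\le2\beta^2(c_x^2+c_y^2).\end{aligned}$$

The total correction is at most $(2\beta^2D-\frac12)\sum_xc_x^2\le0$. Thus $\log\mathbb EZ_m^2\le2n_0L\Phi(m)+\Delta$. By the Paley–Zygmund inequality, $Z_m\ge\frac12\mathbb EZ_m$ with probability at least $e^{-3\Delta}/4$.

*Concentration.* We boost this probability as in [Frz90]. Switching two edges of one matching changes $\log Z_m$ by at most $4\beta\le1$. Expose the $n_0DL/2$ edges one at a time. With $b=2\sqrt{n_0DL\Delta}$, Azuma's inequality gives

$$\Pr\big(|\log Z_m-\mathbb E\log Z_m|\ge b\big)\le2e^{-4\Delta}<e^{-3\Delta}/4 .$$

Hence $\mathbb E\log Z_m\ge\log\mathbb EZ_m-b-\log2$. Jensen's inequality gives $\mathbb E\log Z_m\le\log\mathbb EZ_m$. A union bound over the $(L+1)^{n_0}$ profiles shows that (3) fails with probability at most $L^{-n_0D}$.

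*Simplicity and spectrum.* For each adjacent pair $x,y$, condition on two events. The first is that its $\mu_{xy}\le D$ matchings are disjoint. The second is that the sum of their permutation matrices has norm at most $3\sqrt{\mu_{xy}}$ on zero-sum vectors.

The first event has probability tending to $\exp(-\binom{\mu_{xy}}2)$ [EK46]. The second has probability tending to one, by Theorem 2.1. So both hold with probability at least some $p_D>0$, and we can enforce them separately for each pair by rejection. After conditioning, (3) fails with probability at most $(p_DL)^{-n_0D}=o(1)$.

On fiber-constant vectors, $A_H$ acts as $DP$. On their orthogonal complement, its norm is at most

$$\max_x\sum_y3\sqrt{\mu_{xy}}\le3\sqrt{D_0D}\le4\rho^2D,$$

since $D\ge1/\beta$ is large. Lemma B.1(2) now gives (2). ∎

## D The variational problem at a critical point

By Lemma C.1,

$$\Phi(m)=\log2-\mathbb E_xI(m_x)-\frac{\beta D}2\langle m,Pm\rangle+\frac{\beta^2D}2\,\mathbb E_{x\sim y}R(m_x,m_y). \tag{4}$$

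We will repeatedly use the following consequence of Hölder's inequality. For $i\le5$, the $i$th derivative of the last term in directions $u_1,\dots,u_i$ is $O(\beta)\prod_l\|u_l\|_{e_l}$ whenever $\sum_l1/e_l=1$.

### D.1 Tuning to criticality

Let $\mathbf s$ denote the function $(f,g,s)\mapsto s$.

**Lemma D.1.** *There is a $\gamma>0$, independent of $r$ and with $\frac12\sqrt\beta\le\gamma^2\le3\sqrt\beta$, such that $\mathcal B:=-\nabla^2\Phi(\gamma\mathbf s)$ vanishes on $V$. On $V^\perp$, the eigenvalues of $\mathcal B$ lie between $1/2$ and $O(1)$.*

*Proof.* For any $\gamma\in(0,1)$, differentiating (4) gives $\mathcal B=(1-\gamma^2)^{-1}\mathrm{Id}+\beta DP+\mathcal E$, where

$$(\mathcal Eu)_x=-\beta^2D\;\mathbb E_{y\sim P(x,\cdot)}\big[R_{11}(\gamma s_x,\gamma s_y)u_x+R_{12}(\gamma s_x,\gamma s_y)u_y\big].$$

Subscripts on $R$ denote partial derivatives. We have $\|\mathcal E\|=O(\beta)$.

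Since $R$ is even, the averages $\bar R_{1i}(\gamma)=\mathbb E_{s'}R_{1i}(\gamma s,\gamma s')$ do not depend on $s$. For $u\in V$ and fixed $x$, the sign $s_y$ is uniform and independent of $u_y$. So $\mathcal B$ acts on $V$ as the scalar

$$e(\gamma)=\frac1{1-\gamma^2}-\beta\rho D-\beta^2D\big(\bar R_{11}(\gamma)-\rho\bar R_{12}(\gamma)\big),$$

which does not depend on $r$. By (1), it is negative at $\gamma^2=\frac12\sqrt\beta$ and positive at $\gamma^2=3\sqrt\beta$. Between these points, $e'(\gamma)\ge2\gamma-O(\beta)\ge\gamma$. Let $\gamma$ be the unique root in this interval.

On $V^\perp$ we have $\beta DP\succeq-4\rho^2\beta D\succeq-8\rho\succeq-\frac14$. Also $\beta D=O(1)$. The eigenvalue bounds follow. ∎

Fix this $\gamma$, and note that $\beta=O(\gamma^4)$. Let $h^0=-\nabla\Phi(\gamma\mathbf s)$. Since $P\mathbf s=0$, we have $\|h^0\|_\infty=O(\gamma)\le1/2$. Define

$$F(u)=\Phi_{h^0}(\gamma\mathbf s+u)-\Phi_{h^0}(\gamma\mathbf s).$$

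Write its Taylor expansion at zero as

$$F(u)=-\tfrac12\langle u,\mathcal Bu\rangle+F_3(u,u,u)+F_4(u)+\cdots,$$

where $F_3$ is a symmetric trilinear form and $F_4$ is a quartic form. By (4),

$$F_3(u_1,u_2,u_3)=-\tfrac16I'''(\gamma)\,\mathbb E[\mathbf s\,u_1u_2u_3]+O(\beta)\|u_1\|_2\|u_2\|_4\|u_3\|_4, \tag{5}$$

$$F_4(u)=-\big(\tfrac1{12}+O(\gamma^2)\big)\|u\|_4^4. \tag{6}$$

In particular, $|F_3(u_1,u_2,u_3)|=O(\gamma)\|u_1\|_2\|u_2\|_4\|u_3\|_4$.

The function $F$ is invariant under every automorphism of $P$ that fixes $s$. It is also invariant under $u(f,g,s)\mapsto-u(f,g,-s)$, because this map preserves $\Phi$ and fixes $\gamma\mathbf s$. The latter map negates $V$. Hence $F_3$ vanishes when all three arguments lie in $V$.

### D.2 A global bound

The next lemma rules out competing maxima far from $\gamma\mathbf s$.

**Lemma D.2.** *Let $u=p+w$ with $p\in V$ and $w\perp V$, and suppose $\gamma\mathbf s+u\in[-1,1]^X$. Then*

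$$F(u)\le-\tfrac18\|w\|_2^2-\tfrac1{16}\|u\|_4^4 .$$

*Proof.* By continuity we may work in the open cube. Apply Taylor's theorem with fourth-order remainder on the segment from $0$ to $u$. Using $I''''\ge2$ and Lemma D.1, we get

$$F(u)\le-\tfrac14\|w\|_2^2+F_3(u,u,u)-\big(\tfrac1{12}-O(\beta)\big)\|u\|_4^4 .$$

Since $F_3(p,p,p)=0$,

$$F_3(u,u,u)=F_3(w,u,u)+F_3(w,u,p)+F_3(w,p,p).$$

Lemma B.1(1) gives $\|p\|_4\le3^{1/4}\|p\|_2\le3^{1/4}\|u\|_4$. Therefore

$$|F_3(u,u,u)|\le O(\gamma)\|w\|_2\|u\|_4^2\le\tfrac18\|w\|_2^2+O(\gamma^2)\|u\|_4^4 .$$

The lemma follows because $\gamma$ is small. ∎

### D.3 The effective quartic

For $a\in\mathbb R^N$, define $T_a\in\mathbb R^X$ by requiring $\langle T_a,w\rangle=3F_3(w,p_a,p_a)$ for all $w$. Then $T_a\perp V$ and $\|T_a\|_2=O(\gamma)\|p_a\|_4^2$. With the inverse taken on $V^\perp$, put

$$Q(a)=-F_4(p_a)-\tfrac12\langle T_a,\mathcal B^{-1}T_a\rangle .$$

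**Lemma D.3.** *We have $Q(a)=q_1|a|^4-q_2\sum_za_z^4$, where $q_1=\frac14+O(\gamma^2)$ and $q_2=\frac16+O(\gamma^2)$.*

*Proof.* The quartic form $Q$ is invariant under the automorphisms of Lemma B.1(3) that fix $s$. A shift by $f_0$ multiplies $a_z$ by $(-1)^{f_0(z)}$. By Lemma B.1(1), shifts realize every sign pattern on the variables of a given monomial. So only the monomials $a_z^4$ and $a_z^2a_{z'}^2$ occur. By 2-transitivity, monomials of the same kind have the same coefficient. This gives the stated form.

By (6) and the bound on $T_a$, we have $Q(a)=(\frac1{12}+O(\gamma^2))\|p_a\|_4^4$. Evaluating at a coordinate vector and at a sum of two coordinate vectors gives

$$q_1-q_2=\tfrac1{12}+O(\gamma^2),\qquad4q_1-2q_2=\tfrac23+O(\gamma^2).$$

Solving these equations completes the proof. ∎

For a symmetric $N\times N$ matrix $M$, let

$$\mathrm{OPT}(M)=\max_{a\in\mathbb R^N}\{a^\top Ma-Q(a)\}.$$

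**Proposition D.4.** *Let $M$ be symmetric with constant diagonal. There are an explicit $\phi\in\mathbb R^X$, an explicit $c_M\in\mathbb R$, and a bound $\Xi=\mathrm{poly}(n_0,\|M\|)$ such that the following holds. For $0<t\le1/\Xi$, the field $h=h^0+t^2\phi$ satisfies $\|h\|_\infty\le1$ and*

$$\Big|\max_m\Phi_h(m)-\Phi_h(\gamma\mathbf s)-t^4\big(c_M+\mathrm{OPT}(M)\big)\Big|\le\Xi t^5 .$$

*Proof. Choice of the field.* By shift invariance and Lemma B.1(1), $F_3(\mathbf s,\chi_y,\chi_{y'})$ vanishes unless $y=y'$. Likewise, for $z\ne z'$, the value $F_3(\mathbf s\chi_z\chi_{z'},\chi_y,\chi_{y'})$ vanishes unless $\{y,y'\}=\{z,z'\}$. By 2-transitivity there are numbers $\tau_0,\tau_1$ with

$$\langle\mathbf s,T_a\rangle=\tau_0|a|^2,\qquad\langle\mathbf s\chi_z\chi_{z'},T_a\rangle=2\tau_1a_za_{z'} .$$

By (5), both numbers equal $-\frac12I'''(\gamma)+O(\beta)$. So both have absolute value at least $\gamma/2$.

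Let $M_0$ be the common diagonal entry of $M$. Summing over unordered pairs of distinct points, set

$$\zeta=\mathbf s\Big(\frac{M_0}{\tau_0}+\frac1{\tau_1}\sum_{\{z,z'\}}M_{zz'}\chi_z\chi_{z'}\Big),\qquad\phi=\mathcal B\zeta,\qquad c_M=\tfrac12\langle\zeta,\mathcal B\zeta\rangle .$$

Then $\zeta$ and $\phi$ lie in $V^\perp$ and have polynomially bounded norm. By construction, $\langle\zeta,T_a\rangle=a^\top Ma$. Since $\|\cdot\|_\infty\le\sqrt{n_0}\|\cdot\|_2$, the bound on $\|h\|_\infty$ holds for $t\le1/\Xi$.

*Location of the maximizer.* We must estimate the maximum of $F(u)+t^2\langle\phi,u\rangle$. Write $u=tp_a+t^2w$ with $w\perp V$. At a maximizer the objective is nonnegative, because $u=0$ is feasible. Lemma D.2 and $\|u\|_4\ge t|a|$ then give

$$\tfrac18\|w\|_2^2+\tfrac1{16}|a|^4\le\|\phi\|_2\|w\|_2 .$$

Thus $\|w\|_2\le8\|\phi\|_2$ and $|a|^4\le128\|\phi\|_2^2$.

*Expansion.* Suppose $(a,w)$ has polynomially bounded norm. For $t\le1/\Xi$, the point $\gamma\mathbf s+u$ lies in $[-\frac12,\frac12]^X$, where the fifth derivative of $I$ is bounded. Recall that $\mathcal Bp_a=0$ and $F_3(p_a,p_a,p_a)=0$. By Taylor's theorem, the objective is within $\Xi t^5$ of $t^4\Psi(a,w)$, where

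$$\Psi(a,w)=\langle\phi+T_a,w\rangle-\tfrac12\langle w,\mathcal Bw\rangle+F_4(p_a).$$

For fixed $a$, the maximum over $w\perp V$ is attained at $w=\mathcal B^{-1}(\phi+T_a)$. Its value is

$$c_M+\langle\zeta,T_a\rangle-Q(a)=c_M+a^\top Ma-Q(a).$$

Since $Q(a)\ge|a|^4/20$, the maximizers of $\Psi$ also have polynomially bounded norm. The expansion therefore applies at the maximizers of both problems, which gives both inequalities. ∎

## E Encoding maximum clique

**Lemma E.1.** *Given a graph on $k$ vertices, one can construct in polynomial time a symmetric rational $N\times N$ matrix $M$ with constant diagonal. Here $N=2^r=\mathrm{poly}(k)$ depends only on $k$, and $\|M\|=\mathrm{poly}(k)$. The clique number of the graph can be recovered from approximations of $\mathrm{OPT}(M)$, $q_1$ and $q_2$ to accuracy $1/\mathrm{poly}(k)$.*

*Proof.* Let $E$ be the edge set and $\omega$ the clique number. Let $\mathcal Y\subseteq\{\pm1\}^k$ be a 4-wise independent multiset of size $\mathrm{poly}(k)$, for instance the standard one built from cubic polynomials over a binary field. Form a matrix $Y$ with $k$ columns and the following rows:

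- $e_i+e_{i'}$ and $e_i-e_{i'}$ for each $ii'\in E$, each repeated $2|\mathcal Y|$ times;
- $e_i$ for each vertex $i$, repeated $4|\mathcal Y|(k-\deg i)$ times;
- each element of $\mathcal Y$, repeated $2k$ times.

Pad with zero rows to reach $N=2^r$ rows, for an admissible $r$ depending only on $k$. The rows then split into identical pairs. Direct expansion gives

$$|Yy|^2=6k|\mathcal Y|\,|y|^2,\qquad\sum_z(Yy)_z^4=2|\mathcal Y|\Big(3k|y|^4+12\sum_{ii'\in E}y_i^2y_{i'}^2\Big).$$

Let $U$ be the column space of $Y$. By Theorem 2.3,

$$\max_{a\in U,\ |a|=1}\ \sum_za_z^4=v_\omega:=\frac{k+2-2/\omega}{6k^2|\mathcal Y|}.$$

The values $v_1,\dots,v_k$ are separated by at least $1/(3k^4|\mathcal Y|)$.

The projection $\Pi=\Pi_{U^\perp}$ has equal diagonal entries on each pair $\{z,z'\}$ of identical rows. Define

$$C=\Pi+\sum_{\text{pairs }\{z,z'\}}(1-\Pi_{zz})(e_z-e_{z'})(e_z-e_{z'})^\top .$$

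This matrix has unit diagonal, vanishes on $U$, and satisfies $\Pi\preceq C\preceq3\,\mathrm{Id}$. Let $M=\mathrm{Id}-C/\delta_1^2$, where $\delta_1>0$ is chosen below. Optimizing over the length of $a$ gives

$$\mathrm{OPT}(M)=\max_{|a|=1}\Big(1-\frac{a^\top Ca}{\delta_1^2}\Big)_+^2\;\vartheta\Big(\sum_za_z^4\Big),\qquad\vartheta(x)=\frac1{4(q_1-q_2x)} .$$

By Lemma D.3, the derivative of $\vartheta$ on $[0,1]$ lies between two positive absolute constants.

Taking $a\in U$ shows that $\mathrm{OPT}(M)\ge\vartheta(v_\omega)$. Conversely, a unit vector that contributes a positive value is within distance $\delta_1$ of its projection onto $U$. The function $\sum_za_z^4$ is 4-Lipschitz on the unit ball, so $\mathrm{OPT}(M)\le\vartheta(v_\omega)+O(\delta_1)$. A sufficiently small rational $\delta_1=1/\mathrm{poly}(k)$ separates the possible values of $\omega$. ∎

## F Embedding in an expander

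**Lemma F.1.** *Fix an even $D\ge2$ and $d\ge D+2$. Let $H$ be a simple $D$-regular graph on a set $S$ of $D\ell$ vertices, with $\ell$ even. Suppose $S$ is split into pairs, every vector of a subspace $V$ takes opposite values on each pair, and*

$$\|A_H-D\Pi_1+\theta\Pi_V\|\le\theta'$$

*for some $\theta,\theta'\ge0$. Then a randomized polynomial time algorithm constructs a simple $d$-regular graph $G$ on $d\ell$ vertices with $G[S]=H$. With probability $1-o(1)$ as $\ell\to\infty$,*

$$\lambda(G)\le\max\{\theta,\ 2\sqrt d+\sqrt D+2\}+\theta' .$$

*Proof. Construction.* Let $G_0$ have $D/2$ *inner* vertices and $d-D$ *outer* vertices. Join every two distinct vertices unless both are inner. Take a random $\ell$-lift of $G_0$, and identify its $D\ell/2$ inner vertices with the pairs of $S$.

Replace each inner vertex by the two members of its pair, and give both members all of its edges. Add the edges of $H$. Finally, add a perfect matching inside each outer fiber. The result $G$ is simple. A vertex of $S$ has degree $D+(d-D)=d$, and an outer vertex has degree $D+(d-D-1)+1=d$.

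*Invariant subspaces.* Obtain $A'$ from $A_G$ by replacing the block $A_H$ with $D\Pi_1-\theta\Pi_V$. Then $\|A_G-A'\|\le\theta'$, and both matrices multiply constants by $d$. The following three orthogonal subspaces are invariant under $A'$, and together they span all vectors.

1. Vectors supported on $S$ that are opposite on each pair. Their contributions cancel at every outer vertex, so $A'$ acts as $-\theta\Pi_V$.
2. Vectors that are equal on each pair and constant on each fiber of the lift of $G_0$. At every vertex, $A'$ returns twice the sum of the inner fiber values plus the sum of the outer fiber values. So $A'$ acts as $d$ times the projection onto constants.
3. Vectors that are equal on each pair and sum to zero on each fiber. The block $D\Pi_1-\theta\Pi_V$ vanishes here, and the added matchings have norm at most one. Represent each pair $\{u,u'\}$ by the unit vector $(e_u+e_{u'})/\sqrt2$. The remaining edges then act as the lift of $G_0$ with weight $\sqrt2$ on inner–outer edges and weight $1$ on the others.

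By Theorem 2.1, it suffices to show that the universal cover of this weighted graph has norm at most $2\sqrt d+\sqrt D$.

*The covering tree.* Root the tree. Set $b_v=\sqrt D$ at inner vertices and $b_v=\sqrt d$ at outer vertices. For a vector $y$ and an edge of weight $w$ from a parent $u$ to a child $v$,

$$2w|y_uy_v|\le\frac{w^2}{b_v}y_u^2+b_vy_v^2 .$$

Sum this over all edges. At an inner vertex $v$, the total coefficient of $y_v^2$ is at most $\sqrt D+2(d-D)/\sqrt d$. At an outer vertex it is at most

$$\sqrt d+\frac{d-D-1}{\sqrt d}+\frac D2\cdot\frac2{\sqrt D}.$$

Both quantities are at most $2\sqrt d+\sqrt D$. ∎

## G Proof of Theorem 1.1

Suppose one of the two algorithms in the theorem exists. We compute the clique number of a given $k$-vertex graph in randomized time $2^{O(\log^2k)}$.

**The variational instance.** Take $M$ and $r$ from Lemma E.1, so that $n_0=2^{O(\log^2k)}$. Apply Proposition D.4 with a sufficiently small $t=1/\mathrm{poly}(n_0)$. This gives a field $h\in[-1,1]^X$ and an accuracy $\eta=1/\mathrm{poly}(n_0)$ such that any estimate of

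$$\Phi^*=\max_m\Phi_h(m)$$

within $\eta$ determines the clique number.

All real numbers involved can be computed to any inverse polynomial accuracy in time $\mathrm{poly}(n_0)$. The number $\kappa$ in Lemma C.1 solves a nondegenerate scalar equation, and the derivatives of $\psi$ follow by implicit differentiation. The root $\gamma$ is found by bisection. The quantities $h,c_M,q_1,q_2$ are then given by finite sums and well-conditioned linear algebra. Rounding $h$ to a rational vector changes $\Phi_h$ by at most the rounding error, so we may assume that $h$ is rational.

**The graph.** Let $L=\mathrm{poly}(n_0)$ be a sufficiently large multiple of $2D$, and take $H$ from Proposition C.2. Pair the fiber of $(f,g,s)$ with the fiber of $(f+1,g,s)$, vertex by vertex. Every $\chi_z$ takes opposite values on each pair.

By (2), Lemma F.1 applies with $\theta=\rho D$ and $\theta'=4\rho^2D$. It gives a $d$-regular graph $G$ on $n=dn_0L/D$ vertices. By (1) and the choice of $\rho$,

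$$\theta\le\frac{1+\varepsilon/2}\beta,\qquad\theta'\le\frac\varepsilon{4\beta},\qquad D\le\frac2{\rho\beta}\le\frac{2d}{\rho C_0}.$$

For $C_0$ large in terms of $\varepsilon$, the last bound ensures $d\ge D+2$ and

$$2\sqrt d+\sqrt D+2\le(1+\varepsilon/2)\cdot2\sqrt{d-1}.$$

So, with probability $1-o(1)$, the graph $G$ satisfies the spectral bound of the theorem and (3) holds. We condition on these events.

**The fields.** Give each vertex of $H$ in the fiber of $x$ the field $\tilde h_v=h_x+\beta(d-D)$. Give each outer vertex the field $\tilde h_v=\beta d+\lceil\log n\rceil$. Then $\|\tilde h\|_\infty\le\beta d+\log n+1$.

Given all other spins, an outer spin equals $-1$ with probability at most $n^{-2}$. Hence the event $\mathcal A$ that all outer spins equal $+1$ has probability at least $1-1/n$.

On $\mathcal A$, the outer neighbors of each vertex of $H$ cancel the added field $\beta(d-D)$. The total weight of the configurations in $\mathcal A$ with profile $m$ is therefore

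$$e^{c_{\rm out}}\,Z_m\,e^{n_0L\langle h,m\rangle},$$

where $c_{\rm out}$ is the known contribution of the outer fields and outer–outer edges. For $L$ large, (3) shows that this weight lies between the two values

$$\exp\big(c_{\rm out}+n_0L(\Phi_h(m)\pm\eta/20)\big). \tag{7}$$

There are $(L+1)^{n_0}$ attainable profiles. Rounding a maximizer of $\Phi_h$ to one of them costs $O(\log L/L)\le\eta/20$.

**Estimating the partition function.** Summing (7) over profiles and using $\Pr(\mathcal A)\ge1-1/n$ gives

$$\Big|\frac{\log Z_{G,\tilde h}-c_{\rm out}}{n_0L}-\Phi^*\Big|\le\frac\eta4 .$$

Since $n=dn_0L/D$, a large enough polynomial $L$ also ensures $n^{1-\delta}\le\eta n_0L/4$. An estimate of $\log Z_{G,\tilde h}$ within $n^{1-\delta}$ then determines $\Phi^*$ within $\eta$.

**Sampling.** By (7), conditionally on $\mathcal A$, the profiles with $\Phi_h(m)<\Phi^*-\eta/2$ have total probability at most

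$$(L+1)^{n_0}e^{-\eta n_0L/4}=o(1).$$

A sampler with total variation error $1/2$ thus returns, with probability at least $1/2-o(1)$, a configuration whose profile satisfies $\Phi_h(m)\ge\Phi^*-\eta/2$. Run it ten times, evaluate $\Phi_h$ at each profile, and keep the largest value. No profile has value above $\Phi^*$. So this estimates $\Phi^*$ within $\eta$ with probability at least $0.99$.

In both cases we recover the clique number with probability at least $2/3$, in time $\mathrm{poly}(n)=2^{O(\log^2k)}$. Since maximum clique is NP-hard, $\mathsf{NP}\subseteq\mathsf{BPTIME}(2^{O(\log^2n)})$. ∎
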